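\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\ex}{{\mathbb{E}}}
\newcommand{\Dc}{{\mathcal{D}}}
\newcommand{\Gc}{{\mathcal{G}}}
\newcommand{\Rc}{{\mathcal{R}}}
\newcommand{\bP}{{\mathbf{P}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newtheorem{defs}{Definition}

\title{The Asynchronism Spectrum: Communication under Arbitrary Timing Laws with Sparse Breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study communication over a discrete memoryless channel when the codeword
reaches the receiver in fragments buried in noise. The cuts, losses, and arrival
times are unknown to both ends. They are independent of the message and follow
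an arbitrary known joint law, with gaps of any length. We assume that noise can
produce every output symbol and that breaks are sparse: a codeword of length $N$
has $o(N)$ fragments if these arrive in order, and $o(N/\ln N)$ fragments if their
order is unrestricted. One fragment at a uniformly distributed time is the
strongly asynchronous channel of Tchamkerten, Chandar, and Wornell.

The first result reduces the general problem to that of a single burst. Each
codeword symbol is assigned a local asynchronism exponent, which is computed from
the timing and does not depend on the channel. We call the empirical distribution
of these exponents the \emph{asynchronism spectrum}. When the spectrum has a
deterministic limit, a positive rate per codeword symbol is achievable if and only
if the limit has mass below the synchronization threshold, and capacity is at most
the average of the single-burst capacity over the limit. This average equals
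capacity if the exponents are asymptotically deterministic. It also equals
capacity if some capacity achieving input uses only symbols of maximal divergence
from noise.

The second result needs neither of these two conditions, nor a limit. It
determines, up to $o(N)$ nats, the message size that a sequential decoder can
recover with given probability by any deadline.

As applications we obtain a water-filling formula for bursts that share an unknown
offset, and the capacity of hard-decision antipodal signaling interrupted at rare
random instants by exponentially long pauses.
\end{abstract}

\begin{IEEEkeywords}
Asynchronous communication, channel capacity, insertions and deletions, principal
partition, sequential decoding, submodular functions, synchronization threshold,
timing uncertainty
\end{IEEEkeywords}

\section{Introduction}
\label{intro}

A receiver that does not know when a signal arrives must use part of the signal
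to find it. Tchamkerten, Chandar, and Wornell \cite{TCW} measured this cost for a
codeword of length $N$ that starts at one of $e^{N\alpha}$ equally likely times.
They showed that reliable communication ends when $\alpha$ reaches a constant
$\alpha(Q)$ of the channel $Q$, the synchronization threshold. Below the threshold,
the largest rate per codeword symbol is a single-letter function $C_Q(\alpha)$,
found by Chandar, Tchamkerten, and Tse \cite{CTT}, who also treat nonuniform
starting times. Finer asymptotics appear in \cite{Pol,LT}.

In these works the timing uncertainty is one number: once the first symbol is
located, so are all the others. This fails when a transmission is split into
packets, preempted, or routed along several paths. There are then many unknown
times, and they are dependent. Locating some fragments helps to locate others,
and a group of fragments may be visible although none of its members is. Earlier
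models with several unknown times each fix a particular timing law. Examples are
independent insertions and deletions \cite{Dob}, independent geometric idle periods
\cite{KL}, and separate messages sent in uniformly chosen slots \cite{STD}.

In this paper the timing law is arbitrary, provided that the breaks in the
codeword are sparse. We show that the effect of such a law is described by a list
of exponents $a_1,\ldots,a_N$, one for each symbol, and that the same list serves
for all channels with a finite synchronization threshold. Up to $o(N)$, no code
conveys more than
\begin{align}\label{headline}
\sum_{i=1}^N C_Q(a_i)
\end{align}
nats. This amount is attained if the transmitter can predict the exponents, or if
one input distribution is optimal for all of them. In these cases an arbitrarily
dependent timing behaves like a collection of independent channels of the kind
introduced in \cite{TCW}. The exponents play the role that singular values play
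for a vector Gaussian channel. For the remaining cases we give a max--min formula
that is exact to the same order.

Several ideas come from elsewhere. The exponents are defined by Fujishige's
construction of the lexicographically optimal base of a polymatroid \cite{Fuj}. We
apply it to the self-information of the timing, which is random and only
approximately submodular. Chains of sets of this kind also govern the
nonhierarchical random energy model of Bolthausen and Kistler \cite{BK} and the
recovery of planted subgraphs \cite{MNSSZ,LPRZ}, problems that involve no
codebook. Our converse ends with the usual change of measure \cite{VH,PPV}. Our
decoder extends the two-condition decoder of \cite{TCW} to one condition for each
way a false candidate can overlap the true transmission.

Section \ref{pform} describes the model and defines the spectrum. Section
\ref{result} states the results and works out examples. The proofs are in Section
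\ref{analysis}, and Section \ref{concl} lists what is left open.

\section{Problem formulation and background}
\label{pform}

The channel has finite alphabets $\mathcal X$ and $\mathcal Y$, transition
probabilities $Q(y|x)$, and an idle input $\star\in\mathcal X$. We write
$Q_\star=Q(\cdot|\star)$. Throughout, $Q_\star(y)>0$ for all $y$, and the capacity
$C(Q)$ of the synchronized channel is positive. For an input distribution $P$,
let $(PQ)_Y$ be the output distribution and $I(PQ)$ the mutual information, and
put
\begin{align}\label{delta}
\Delta(P)\triangleq\sum_xP(x)D(Q(\cdot|x)\|Q_\star)=I(PQ)+D((PQ)_Y\|Q_\star)\;.
\end{align}
The synchronization threshold is $\alpha(Q)=\max_P\Delta(P)<\infty$. The
single-burst capacity is\footnote{Logarithms are natural. We write
$x^+=\max\{0,x\}$, $x\wedge y=\min\{x,y\}$, and $[N]=\{1,\ldots,N\}$.}
\begin{align}\label{single}
C_Q(a)\triangleq\max_P\,\min\{I(PQ),\,\Delta(P)-a\}^+\;,\qquad a\in[0,\infty]\;.
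\end{align}
This function is $1$-Lipschitz, equals $C(Q)$ at $a=0$, and vanishes for
$a\geq\alpha(Q)$. We use \eqref{single} only as a definition; its operational
meaning will follow from our results.

A \emph{timing} is an injective map $\pi$ from a set $\dom\pi\subseteq[N]$ to the
positive integers. Symbol $i$ of the codeword arrives at time $\pi(i)$, and is
lost if $i\notin\dom\pi$. A \emph{fragment} is a maximal interval of $\dom\pi$
along which $\pi(i+1)=\pi(i)+1$. A \emph{timing law} $\mu$ is any probability
distribution on timings.

A codebook has $M\geq2$ codewords $c^N(m)\in\mathcal X^N$. The message $m$ is
uniform, and $\pi\sim\mu$ is independent of it. Both ends know $\mu$ and neither
knows $\pi$. Given $m$ and $\pi$, the outputs $Y_1,Y_2,\ldots$ are independent.
The output $Y_{\pi(i)}$ has distribution $Q(\cdot|c_i(m))$, and the outputs at
times outside the image $\im\pi$ have distribution $Q_\star$.

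The decoder consists of a stopping time $\tau$ of the output sequence, possibly
infinite, and a decision $\phi$ based on $Y_1,\ldots,Y_\tau$. A \emph{deadline} is
any function $T=T(\pi)$ with values in $\{1,2,\ldots,\infty\}$. For instance, $T$
may be the time of the first arrival plus a fixed delay. Communication succeeds on
the event
$$\Dc_T\triangleq\{\tau<\infty,\ \tau\leq T,\ \phi=m\}\;.$$
Delay is thus constrained in probability, as proposed in the conclusion of
\cite{TCW}, and not in expectation. For a sequence of timing laws and deadlines
indexed by $N$, the \emph{capacity} is the supremum of $\liminf \ln M/N$ over
sequences of codes with $\pr(\Dc_T)\to1$, and is zero if there are none. The set
of symbols that have arrived by time $t$ is
$$\Rc_t\triangleq\{i\in\dom\pi:\pi(i)\leq t\}\;.$$

Our only restriction on $\mu$ concerns the number of fragments and their order.

\begin{defs}\label{sparse}
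Let $K\in[N]$ be an upper bound on the number of fragments of the timings in the
support of $\mu$. Let $\Omega$ be the smallest number of total orders on $[N]$
such that each of these timings is increasing for one of them. Put
$$g\triangleq K\ln\frac{eN}{K}+\ln\Omega\;.$$
A sequence of timing laws has \emph{sparse breaks} if $g=o(N)$.
\end{defs}

\noindent If the fragments arrive in order, then $\Omega=1$ and the condition is
$K=o(N)$. In general an order can be specified by listing the first indices of the
fragments as they arrive. Hence $\Omega\leq(N+1)^K$, and $K=o(N/\ln N)$ always
suffices. Nothing is assumed about the lengths of the gaps or their dependence.

For $S\subseteq\dom\pi$, the self-information of the arrival times of the symbols
in $S$ is
\begin{align}\label{selfinfo}
h(S)\triangleq-\ln\mu\{\pi':\pi'(i)=\pi(i)\ \text{for all}\ i\in S\}\;.
\end{align}
The set function $h$ depends on $\pi$ and is therefore random. It is nondecreasing
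and $h(\emptyset)=0$. The difference $h(S)-h(U)$, for $U\subseteq S$, is the
uncertainty left about $S$ once $U$ has been located.

\begin{defs}\label{spectrum}
Fix a deadline $T$ and let $S_0=\emptyset$. As long as $S_{j-1}\neq\Rc_T$, let
$S_j$ minimize
\begin{align}\label{greedy}
\frac{h(S)-h(S_{j-1})}{|S\setminus S_{j-1}|}\qquad\text{over}\quad
S_{j-1}\subsetneq S\subseteq\Rc_T\;,
\end{align}
with ties broken by any fixed rule. The \emph{local asynchronism exponent} $a_i$
of a symbol $i\in S_j\setminus S_{j-1}$ is the value of this minimum. For
$i\notin\Rc_T$ we set $a_i=\infty$. The \emph{asynchronism spectrum} is the
empirical distribution of $a_1,\ldots,a_N$.
\end{defs}

\noindent In words, we find the set of symbols that is cheapest to locate per
symbol, divide its cost equally among its members, and repeat with this set
regarded as located. The channel plays no part in the construction.

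We call the exponents of a sequence of timing laws \emph{predictable} if for each
$N$ there are deterministic $b_1,\ldots,b_N\in[0,\infty]$ such that
\begin{align}\label{close}
\frac1N\sum_{i=1}^N|a_i\wedge u-b_i\wedge u|\to0\quad\text{in probability, for
every finite }u>0\;.
\end{align}
Predictability concerns the amount of timing uncertainty, not the times
themselves. We call a channel \emph{matched} if some capacity achieving $P$ has
$\Delta(P)=\alpha(Q)$. Such a $P$ attains the maximum in \eqref{single} for every
$a$. Antipodal signaling with symmetric noise and a symmetric quantizer is an
example.

\section{Results}
\label{result}

Both theorems hold at finite blocklength for every timing law with $g\leq N$. Their
error term is
$$\Gamma\triangleq c\,\sqrt{Ng}\;\ln\frac{eN}{g}\;,$$
where $c$ is a sufficiently large constant that depends only on $Q$. Under sparse
breaks $\Gamma=o(N)$. We write $\bar a_i=a_i\wedge\alpha(Q)$.

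\begin{thm}\label{main}
Fix a timing law with $g\leq N$, a deadline $T$, and a number of messages $M$.
\begin{itemize}
\item[a.] Every code satisfies
$$\pr(\Dc_T)\leq\pr\Big(\sum_iC_Q(a_i)\geq\ln M-\Gamma\Big)+\frac2N\;.$$
\item[b.] For any deterministic $b_1,\ldots,b_N\in[0,\alpha(Q)]$ there is a code with
$$\pr(\Dc_T)\geq\pr\Big(\sum_iC_Q(a_i)-2\sum_i|\bar a_i-b_i|\geq\ln
M+\Gamma\Big)-\frac2N\;.$$
\item[c.] For any input distribution $P$ there is a code with
$$\pr(\Dc_T)\geq\pr\Big(\sum_i\min\{I(PQ),\Delta(P)-a_i\}^+\geq\ln
M+\Gamma\Big)-\frac2N\;.$$
\end{itemize}
\end{thm}

\begin{cor}
Consider a sequence of timing laws with sparse breaks, and deadlines, whose spectra
converge weakly on $[0,\infty]$, in probability, to a deterministic distribution
$F$. The capacity is positive if and only if $F([0,\alpha(Q)))>0$. It is at most
\begin{align}\label{cap}
\int C_Q(a)\,dF(a)\;,
\end{align}
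and at any larger rate the probability of success tends to zero. If the exponents
are predictable, or if the channel is matched, the capacity equals \eqref{cap}.
\end{cor}

\begin{proof}[Proof of the Corollary]
Since $C_Q$ is continuous on $[0,\infty]$, the average $\frac1N\sum_iC_Q(a_i)$
converges in probability to \eqref{cap}. Part $a$ gives the upper bound and the
strong converse. For predictable exponents, apply part $b$ to the predictions
truncated at $\alpha(Q)$. Part $c$ shows that capacity is at least
$\int\min\{I(PQ),\Delta(P)-a\}^+dF(a)$ for every $P$, which settles the matched
case.

If $F([0,\alpha(Q)))=0$, then \eqref{cap} vanishes. Otherwise $F([0,u])>0$ for some
$u<\alpha(Q)$. Mixing a maximizer of $\Delta$ with a small amount of a capacity
achieving distribution gives a $P$ with $\Delta(P)>u$ and $I(PQ)>0$. For this $P$
the lower bound is positive.
\end{proof}

To find the spectrum it is enough to know $h$ up to $o(N)$. Recall that a set
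function $h'$ is submodular if $h'(S\cup S')+h'(S\cap S')\leq h'(S)+h'(S')$ for all
$S$ and $S'$.

\begin{prop}\label{stable}
Assume sparse breaks. Let $h'$ be a nondecreasing submodular function on the
subsets of $\Rc_T$, possibly random, with $h'(\emptyset)=0$ and
$\frac1N\max_S|h(S)-h'(S)|\to0$ in probability. Then the exponents $b_i$ obtained
by applying Definition \ref{spectrum} to $h'$ satisfy \eqref{close}.
\end{prop}

\noindent For example, suppose that all symbols arrive by the deadline and that the
timing is information stable, in the sense that $h(S)$ is uniformly within $o(N)$
of the entropy $H(\pi(i),\,i\in S)$ with probability tending to one. Entropy is
deterministic and submodular, so the exponents are predictable. For every channel
the largest reliable message size is then \eqref{headline} up to $o(N)$, with
exponents computed from the joint entropies of the arrival times.

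In the following examples $T$ is the time of the last arrival.

\subsection*{Example: dependent delays}

A single burst with $\lceil e^{N\alpha}\rceil$ equally likely starting times has
$a_i=\alpha+o(1)$ for all $i$. The Corollary returns the capacity $C_Q(\alpha)$ of
\cite{CTT}.

Now take four bursts of $n=N/4$ symbols with known, widely separated nominal times.
Let their delays be $d_1$, $d_2$, $d_1+d_2$, and $d_3$, where the $d_j$ are
independent and uniform on $[\lceil e^{n\alpha}\rceil]$. Up to $O(1)$ in
probability, $h(S)$ is $n\alpha$ times the rank of the linear forms attached to the
bursts that $S$ meets. The first three bursts receive the exponent $2\alpha/3$ and
the fourth receives $\alpha$. The capacity is
$$\tfrac34\,C_Q(2\alpha/3)+\tfrac14\,C_Q(\alpha)\;.$$
If $2\alpha/3<\alpha(Q)<3\alpha/4$, the timing uncertainty per symbol exceeds the
synchronization threshold for each burst, for each pair of bursts, and for the
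whole codeword. The capacity is nevertheless positive.\hfill$\square$

\subsection*{Example: common offset and jitter}

Send $K$ bursts of $n=N/K$ symbols, where $K$ and $n$ both tend to infinity. Their
nominal times are known and far enough apart to preserve the order. All bursts are
shifted by one offset, uniform over $\lceil e^{N\alpha}\rceil$ values, with
$\alpha>0$. Burst $k$ is further shifted by an independent jitter, uniform over
$\lceil e^{n\beta_k}\rceil$ values, where the $\beta_k\geq0$ are uniformly bounded.

The arrival time of one burst leaves only $e^{O(n)}$ possibilities for the offset.
Hence, for nonempty $S$,
$$h(S)=N\alpha+n\sum_{k:\ S\text{ meets burst }k}\beta_k+O(n)\;.$$
The first step of \eqref{greedy}, applied to the main term, selects the bursts
with $\beta_k$ below the level $w$ defined by
$$\frac1K\sum_{k=1}^K(w-\beta_k)^+=\alpha\;,$$
and gives them the exponent $w$. Every other burst receives its own $\beta_k$. By
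Theorem \ref{main} and Proposition \ref{stable}, the largest reliable rate is
$$\frac1K\sum_{k=1}^KC_Q(\max\{w,\beta_k\})+o(1)\;.$$
The cost of the offset is thus distributed by water-filling over the bursts with the
least jitter, and the water level is the same for all channels.\hfill$\square$

\subsection*{Example: random interruptions}

Transmission starts at time $1$. Between any two consecutive symbols,
independently and with probability $p$, it pauses for a time uniform on $[A]$, where
$A=\lceil e^{\alpha/p}\rceil$ and $\alpha>0$. Let $p\to0$ and $pN\to\infty$. The
timing uncertainty is again $\alpha$ nats per symbol, but the transmitter does not
know where the cuts fall.

We show in the Appendix that the limiting spectrum is the law of $\alpha/V$, where
$V$ has density $ve^{-v}$ on $(0,\infty)$. For a matched channel
$C_Q(a)=(\alpha(Q)-a)^+-(\alpha(Q)-C(Q)-a)^+$. Since
$\int_0^\infty(x-\alpha/v)^+ve^{-v}dv=xe^{-\alpha/x}$, the capacity of a matched
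channel is
$$\alpha(Q)\,e^{-\alpha/\alpha(Q)}-\big(\alpha(Q)-C(Q)\big)\,
e^{-\alpha/(\alpha(Q)-C(Q))}\;,$$
where the second term is zero if $\alpha(Q)=C(Q)$.

The Gaussian channel with antipodal inputs and hard decisions, considered in
\cite{TCW}, is matched and has $\alpha(Q)=C(Q)$. Its capacity under random
interruptions is therefore
$$C(Q)\,e^{-\alpha/C(Q)}\;.$$
The same uncertainty concentrated in one starting time gives $(C(Q)-\alpha)^+$.
Under interruptions the capacity never vanishes, because unusually long fragments
can still be found. Long fragments lead to a similar exponential formula for the
noiseless torn-paper channel \cite{SV}.\hfill$\square$

\medskip
If the exponents are unpredictable and the channel is not matched, the transmitter
does not know which input distribution suits which symbol. The next theorem covers
this situation as well. A \emph{profile} is a deterministic sequence
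$\bP=(P_1,\ldots,P_N)$ of input distributions. For $U\subseteq S\subseteq\dom\pi$
define
\begin{align}
v(S,U)&\triangleq\sum_{i\in U}I(P_iQ)+\sum_{i\in S\setminus U}\Delta(P_i)
-\big[h(S)-h(U)\big]\;,\label{cut}\\
J_t(\bP)&\triangleq\max_{S\subseteq\Rc_t}\ \min_{U\subseteq S}\ v(S,U)\;.\label{J}
\end{align}
The quantity $J_t(\bP)$ is a function of $\pi$ and is nondecreasing in $t$.

\begin{thm}\label{general}
Fix a timing law with $g\leq N$ and a number of messages $M$. For every code and
every deadline $T$,
\begin{align}\label{upper}
\pr(\Dc_T)\leq\sup_{\bP}\,\pr\big(J_T(\bP)\geq\ln M-\Gamma\big)+\frac1N\;.
\end{align}
For every profile $\bP$ there is a single code that satisfies, for all deadlines $T$,
\begin{align}\label{lower}
\pr(\Dc_T)\geq\pr\big(J_T(\bP)\geq\ln M+\Gamma\big)-\frac1N\;.
\end{align}
\end{thm}

\subsection{Coding for arbitrary timing laws}\label{scheme}

We describe the scheme behind \eqref{lower}. The symbols $c_i(m)$ are drawn
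independently, with $c_i(m)\sim P_i$.

Let $\Gc$ be the family of subsets of $[N]$ that are unions of at most $2K$
intervals, including the empty set. For a map $\rho$ from a subset of $[N]$ to the
positive integers, let $\mu[\rho]$ be the probability that the timing extends $\rho$.
In particular $\mu[\pi|_S]=e^{-h(S)}$. A \emph{placement} is a map $\rho$ with
$\dom\rho\in\Gc$ and $\mu[\rho]>0$. It is a guess of where some of the symbols are.

For a message $m$, a placement $\rho$ with domain $S$, and $U\subseteq S$, define
\begin{align}\label{score}
\Lambda_m(\rho,U)\triangleq
\prod_{i\in U}\frac{Q(Y_{\rho(i)}|c_i(m))}{(P_iQ)_Y(Y_{\rho(i)})}
\prod_{i\in S\setminus U}\frac{Q(Y_{\rho(i)}|c_i(m))}{Q_\star(Y_{\rho(i)})}\;,
\end{align}
with $0/0=0$. We say that $\rho$ \emph{certifies} $m$ if
\begin{align}\label{certify}
\Lambda_m(\rho,U)\,\frac{\mu[\rho]}{\mu[\rho|_U]}\geq Me^{14g}
\qquad\text{for all }U=S\cap G\text{ with }G\in\Gc\;.
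\end{align}
The decoder stops at the first time $t$ at which a placement with
$\im\rho\subseteq[t]$ certifies some message, and declares such a message.

The set $U$ stands for the part of a false placement that falls on the true
transmission. There the outputs do not look like noise, and only the mutual
information speaks against a wrong codeword. On $S\setminus U$ the placement lies
on noise and the full divergence is available. It has to pay for the number of
ways in which the placement can be completed, which is the bracket in \eqref{cut}.
For a single burst the binding choices are $U=S$ and $U=\emptyset$, and they give
the two terms of \eqref{single}.

\section{Analysis}\label{analysis}

We first prove the converse and the direct part of Theorem \ref{general}. We then
evaluate \eqref{J} in terms of the spectrum, which gives Theorem \ref{main}. Constants
implied by $O(\cdot)$ depend only on $Q$. We use repeatedly that
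$$K\leq g\leq\sqrt{Ng}\qquad\text{and}\qquad 4e^{-2g}\leq1/N\;.$$
The last inequality holds because $K\ln(eN/K)$ increases with $K$, so that
$g\geq\ln(eN)$.

There may be infinitely many timings, but two of them can meet in only a few ways.
The \emph{overlap} of $\pi$ with $\pi'$ is the partial bijection
$\theta=\pi'^{-1}\circ\pi$ of $[N]$. Thus $\theta(i)=j$ means $\pi(i)=\pi'(j)$. Let
$\Theta$ be the set of overlaps of pairs of timings in the support of $\mu$.

\begin{lem}\label{count}
Let $\pi$ and $\pi'$ be in the support of $\mu$, with overlap $\theta$, and let
$t\leq\infty$.
\begin{itemize}
\item[i.] The sets $\dom\theta\cap\Rc_t$ and $\im\theta$ belong to $\Gc$.
\item[ii.] $|\Gc|\leq e^{4g}$ and $|\Theta|\leq e^{8g}$.
\item[iii.] For every $U\subseteq\Rc_t$ there is a $G\in\Gc$ with
$U\subseteq G\subseteq\Rc_t$ and $h(G)\leq h(U)+4g$.
\end{itemize}
\end{lem}
\begin{proof}
The fragments of a timing occupy at most $K$ disjoint time intervals. Two such
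families of intervals have at most $2K$ nonempty pairwise intersections. Hence
$\dom\theta$ splits into at most $2K$ intervals, on each of which both $\pi$ and
$\theta$ are translations. Restricting one of these intervals to $\Rc_t$ leaves an
interval. This proves i. It also shows that
$$G(\pi')\triangleq\{i\in\Rc_t:\pi'(i)=\pi(i)\}$$
belongs to $\Gc$, since this set consists of the pieces on which $\theta$ is the
identity.

The indicator of a set in $\Gc$, preceded by a zero, changes value at most $4K$
times. Therefore
$$|\Gc|\leq\bigg(\sum_{j\leq K}\binom Nj\bigg)^4\leq\Big(\frac{eN}K\Big)^{4K}\;.$$
An overlap is determined by its domain, its image, and two orders for which $\pi$
and $\pi'$ are increasing, because it is the unique increasing bijection between the
two ordered sets. So $|\Theta|\leq\Omega^2|\Gc|^2$, which gives ii.

For iii, split the event in the definition of $h(U)$ according to the value of
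$G(\pi')$. One value $G\supseteq U$ has probability at least $e^{-h(U)}/|\Gc|$, and
this probability is at most $e^{-h(G)}$.
\end{proof}

\begin{prop}[Converse]\label{converse}
Every code satisfies \eqref{upper}.
\end{prop}
\begin{proof}
We bound the likelihood of the sent message from above, bound the likelihood of a
reference process from below, and compare the two.

\emph{Step 1: the likelihood of the sent message.} Put
$r(y|x)=Q(y|x)/Q_\star(y)$. Fix the sent message $m$ and write $c_i=c_i(m)$. The
likelihood ratio of $Y_1,\ldots,Y_t$ under message $m$, relative to pure noise, is
$$L_t^m=\sum_{\pi'}\mu(\pi')\prod_{j:\,\pi'(j)\leq t}r(Y_{\pi'(j)}|c_j)\;.$$
Let $\pi$ be the true timing, and group the $\pi'$ by their overlap with $\pi$:
\begin{align}\label{group}
L_t^m=\sum_{\theta}Z_{\theta,t}\prod_{i\in\dom\theta\cap\Rc_t}
r(Y_{\pi(i)}|c_{\theta(i)})\;,
\end{align}
where the sum is over the overlaps that occur for this $\pi$, and
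$$Z_{\theta,t}\triangleq\sum_{\pi':\,\pi'^{-1}\circ\pi=\theta}\mu(\pi')
\prod_{j:\,\pi'(j)\leq t,\ \pi'(j)\notin\im\pi}r(Y_{\pi'(j)}|c_j)\;.$$
Given $\pi$, the variable $Z_{\theta,t}$ involves only noise outputs and is a
nonnegative martingale in $t$. By the maximal inequality and Lemma \ref{count},
except with probability $e^{-2g}$,
\begin{align}\label{ville}
Z_{\theta,t}\leq e^{10g}Z_{\theta,0}\qquad\text{for all $\theta$ and $t$}\;.
\end{align}

Next we show that attributing the true outputs to the wrong symbols gains little.
Fix $\theta\in\Theta$ and $S\in\Gc$ with $S\subseteq\dom\theta$. If
$S\subseteq\dom\pi$ let
$$\Xi_{\theta,S}\triangleq
\frac{\mu\{\pi':\pi'(\theta(i))=\pi(i)\ \text{for all}\ i\in S\}}{\mu[\pi|_S]}
\prod_{i\in S}\frac{Q(Y_{\pi(i)}|c_{\theta(i)})}{Q(Y_{\pi(i)}|c_i)}\;,$$
and otherwise let $\Xi_{\theta,S}=0$. Given $\pi$, the product has mean at most one.
Averaging the fraction over the values of $\pi|_S$ cancels its denominator and
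leaves a sum of probabilities of disjoint events. Hence $\ex\,\Xi_{\theta,S}\leq1$.
There are at most $e^{12g}$ pairs $(\theta,S)$, so except with probability $e^{-2g}$,
\begin{align}\label{relabel}
\Xi_{\theta,S}\leq e^{14g}\qquad\text{for all $\theta$ and $S$}\;.
\end{align}

In \eqref{group} take $S=\dom\theta\cap\Rc_t$, which is in $\Gc$. The numerator of
the fraction in $\Xi_{\theta,S}$ is at least $Z_{\theta,0}$. Thus \eqref{ville},
\eqref{relabel}, and $|\Theta|\leq e^{8g}$ give, for all $t$,
\begin{align}\label{Lup}
\ln L^m_t\leq32g+\max_{S\in\Gc,\,S\subseteq\Rc_t}
\Big[\sum_{i\in S}\ln r(Y_{\pi(i)}|c_i)-h(S)\Big]\;.
\end{align}

\emph{Step 2: a reference process.} Let $\ell=\lceil\sqrt{N/g}\,\rceil$ and cut
$[N]$ into consecutive blocks of length $\ell$, the last one possibly shorter. Define
the profile $\bP^m$ of message $m$ by letting $P_i^m$ be the empirical distribution of
$c^N(m)$ on the block that contains $i$. The number $n_0$ of possible such profiles
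satisfies
$$\ln n_0\leq|\mathcal X|\,\lceil N/\ell\rceil\ln(\ell+1)=O\big(\sqrt{Ng}\,\ln(e\ell)\big)\;.$$

Generate a reference output process as follows. Choose one of these profiles and a set
$G\in\Gc$, uniformly and independently. Form a word with independent symbols drawn
from the profile on $G$ and with $\star$ elsewhere. Send it through the channel with
a timing drawn from $\mu$. Let $\tilde L_t$ be the likelihood ratio of the first $t$
outputs of this process relative to pure noise. It is the same function of the
outputs for all messages. Keeping only the terms with profile $\bP^m$, a given set
$G$, and a timing that agrees with $\pi$ on $G$, we get
\begin{align}\label{Llow}
\ln\tilde L_t\geq\sum_{i\in G}\ln\frac{(P^m_iQ)_Y(Y_{\pi(i)})}{Q_\star(Y_{\pi(i)})}
-h(G)-\ln n_0-4g
\end{align}
for all $G\in\Gc$ with $G\subseteq\Rc_t$.

\emph{Step 3: comparison.} Condition on $m$ and $\pi$. Each of the sums in
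\eqref{Lup} and \eqref{Llow} has independent terms. Since $P_i^m(c_i)\geq1/\ell$,
these terms are almost surely bounded in absolute value by some $B=O(\ln(e\ell))$. By
Hoeffding's inequality, a given sum differs from its mean by more than $4B\sqrt{Ng}$
with probability at most $2e^{-8g}$. There are at most $2e^{4g}$ sums, so except with
probability $e^{-2g}$ none of them does.

Over a complete block, the means of the terms in \eqref{Lup} add up to
$\sum_i\Delta(P_i^m)$. By \eqref{delta}, those in \eqref{Llow} add up to
$\sum_i[\Delta(P_i^m)-I(P_i^mQ)]$. A set in $\Gc$ cuts at most $4K$ blocks. Using these
expressions for the means over such a set therefore causes an error of at most
$8K\ell B=O(B\sqrt{Ng})$.

Now fix $t$, let $S$ attain the maximum in \eqref{Lup}, and let $U\subseteq S$ be
arbitrary. Apply \eqref{Llow} to the set $G\supseteq U$ given by Lemma
\ref{count}.iii. Since $\Delta(P)\geq I(PQ)$,
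\begin{align*}
\ln\frac{L_t^m}{\tilde L_t}
&\leq\sum_{i\in S}\Delta(P^m_i)-h(S)-\sum_{i\in U}\big[\Delta(P_i^m)-I(P^m_iQ)\big]
+h(U)+O\big(\sqrt{Ng}\,\ln(e\ell)\big)\\
&=v(S,U)+O\big(\sqrt{Ng}\,\ln(e\ell)\big)\;,
\end{align*}
where $v$ is computed for $\bP^m$. Minimize over $U$. If the constant in $\Gamma$ is
large enough, then except with probability $3e^{-2g}$,
\begin{align}\label{density}
\ln(L^m_t/\tilde L_t)\leq J_t(\bP^m)+\Gamma-2g\qquad\text{for all }t\;.
\end{align}

\emph{Step 4: change of measure.} Let $\ex_\star$ denote expectation under pure noise.
With $m$ uniform,
\begin{align*}
\pr\big(\tau<\infty,\ \phi=m,\ L^m_\tau<Me^{-2g}\tilde L_\tau\big)
&\leq\frac1M\sum_m\sum_t\ex_\star\big[Me^{-2g}\tilde L_t\,;\ \tau=t,\ \phi=m\big]\\
&\leq e^{-2g}\;,
\end{align*}
because $\sum_t\ex_\star[\tilde L_t;\tau=t]$ is the probability that the decoder stops
on the reference process. So, outside an event of probability $4e^{-2g}\leq1/N$,
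success implies
$$J_T(\bP^m)\geq J_\tau(\bP^m)\geq\ln M-\Gamma\;.$$
As $m$ and $\pi$ are independent, \eqref{upper} follows.
\end{proof}

We turn to the scheme of Section \ref{scheme}. In the next two lemmas, probabilities
include the random choice of the codebook.

\begin{lem}[false alarm]\label{fa}
The probability that some placement certifies a message other than the sent one is at
most $e^{-2g}$.
\end{lem}
\begin{proof}
Condition on the sent message and on $\pi$, and fix another message $m'$. For a
placement $\rho$ with domain $S$, let
$$U_\rho\triangleq\{i\in S:\rho(i)\in\im\pi\}\;.$$
The placement is the restriction of some $\pi'$ in the support of $\mu$. If $\theta$ is
the overlap of $\pi$ with $\pi'$, then $U_\rho=S\cap\im\theta$, and
$\rho=\pi\circ\theta^{-1}$ on $U_\rho$. This has two consequences. First, $U_\rho$ is
one of the sets tested in \eqref{certify}. Second, for given $S$ the restriction
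$\rho|_{U_\rho}$ takes at most $|\Theta|$ values.

The codeword of $m'$ is independent of the outputs. Given the outputs on $\im\pi$, the
factors of $\Lambda_{m'}(\rho,U_\rho)$ are independent. A factor with $i\in U_\rho$ has
mean at most one, by averaging over $c_i(m')$. A factor with $i\notin U_\rho$ has mean
one, by averaging over the noise output $Y_{\rho(i)}$. By Markov's inequality, $\rho$
certifies $m'$ with probability at most
$$\frac{1}{Me^{14g}}\cdot\frac{\mu[\rho]}{\mu[\rho|_{U_\rho}]}\;.$$
The second fraction is a conditional probability. It sums to at most one over the
placements with a given domain and a given restriction $\rho|_{U_\rho}$. Its sum over
all placements is therefore at most $|\Gc||\Theta|\leq e^{12g}$. A union bound over
$m'$ completes the proof.
\end{proof}

\begin{lem}[miss]\label{miss}
Except with probability $e^{-2g}$, the following holds for all $t\leq\infty$. If
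$J_t(\bP)\geq\ln M+\Gamma$, then a placement $\pi|_S$ with $S\subseteq\Rc_t$ certifies
the sent message.
\end{lem}
\begin{proof}
Condition on the sent message $m$ and on $\pi$. Let $S,G\in\Gc$ with
$S\subseteq\dom\pi$, and let $U=S\cap G$. Then $\ln\Lambda_m(\pi|_S,U)$ is a sum of at
most $N$ independent terms $\xi_i$, whose means are $I(P_iQ)$ for $i\in U$ and
$\Delta(P_i)$ for $i\in S\setminus U$.

We have $\ex\,e^{|\xi_i|/2}=O(1)$ uniformly in the profile, because
$\sum_y\sqrt{(P_iQ)_Y(y)}\leq|\mathcal Y|$. Hence
$\ln\ex\,e^{-s(\xi_i-\ex\xi_i)}=O(s^2)$ for $0\leq s\leq1/4$. Chernoff's bound with
$s=\frac14\sqrt{g/N}$ shows that the sum is at least its mean minus $O(\sqrt{Ng})$,
except with probability $e^{-10g}$. There are at most $e^{8g}$ pairs $(S,G)$. So except
with probability $e^{-2g}$, all of them satisfy
\begin{align}\label{conc}
\ln\Big(\Lambda_m(\pi|_S,U)\frac{\mu[\pi|_S]}{\mu[\pi|_U]}\Big)\geq v(S,U)-O(\sqrt{Ng})\;.
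\end{align}

Let $S^*$ attain the maximum in \eqref{J}. By Lemma \ref{count}.iii there is an
$S\in\Gc$ with $S^*\subseteq S\subseteq\Rc_t$ and $h(S)\leq h(S^*)+4g$. Since $h$ is
nondecreasing and the summands in \eqref{cut} are nonnegative, every $U\subseteq S$
satisfies
$$v(S,U)\geq v(S^*,U\cap S^*)-4g\geq J_t(\bP)-4g\;.$$
Together with \eqref{conc}, this gives \eqref{certify} for $\rho=\pi|_S$ whenever
$J_t(\bP)\geq\ln M+\Gamma$.
\end{proof}

\begin{prop}[Achievability]\label{direct}
For every profile there is a code that satisfies \eqref{lower} for all deadlines.
\end{prop}
\begin{proof}
The exceptional events of Lemmas \ref{fa} and \ref{miss} do not involve the deadline.
For some codebook their union has probability at most $2e^{-2g}\leq1/N$. Outside this
union no wrong message is ever certified, and the sent message is certified at a finite
time not exceeding $T$ whenever $J_T(\bP)\geq\ln M+\Gamma$.
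\end{proof}

Propositions \ref{converse} and \ref{direct} prove Theorem \ref{general}. To evaluate
$J_T$ we need two properties of $h$. The first is a pointwise form of the submodularity
of entropy. A union bound over all pairs of subsets would be too costly, and we use
Lemma \ref{count}.iii to avoid it.

\begin{lem}\label{submod}
Except with probability $e^{-2g}$, all $S,S'\subseteq\dom\pi$ satisfy
\begin{align}\label{approxsub}
h(S\cup S')+h(S\cap S')\leq h(S)+h(S')+\gamma
\end{align}
with $\gamma=18g$.
\end{lem}
\begin{proof}
Fix $G,G'\in\Gc$. Summing over the maps $\rho$ on $G\cup G'$ with $\mu[\rho]>0$,
$$\ex\Big[e^{h(G\cup G')+h(G\cap G')-h(G)-h(G')}\,;\ G\cup G'\subseteq\dom\pi\Big]
=\sum_\rho\frac{\mu[\rho|_G]\,\mu[\rho|_{G'}]}{\mu[\rho|_{G\cap G'}]}\leq1\;.$$
For the last step, sum first over the values of $\rho$ on $G'\setminus G$. By Markov's
inequality, except with probability $e^{-2g}$, inequality \eqref{approxsub} holds with
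$\gamma=10g$ for all pairs of subsets of $\dom\pi$ that belong to $\Gc$. For arbitrary
$S$ and $S'$, take $G\supseteq S$ and $G'\supseteq S'$ from Lemma \ref{count}.iii with
$t=\infty$. Passing to $G$ and $G'$ does not decrease the left side of
\eqref{approxsub}, and increases the right side by at most $8g$.
\end{proof}

The successive minima in \eqref{greedy} are nondecreasing. Indeed, if step $j+1$ gave a
smaller value than step $j$, then $S_{j+1}$ would have been a better choice than $S_j$ at
step $j$. Consequently, for finite $u$, the sets $\{i:a_i<u\}$ and $\{i:a_i\leq u\}$ are
among the $S_j$. We call them \emph{level sets}, and write $A_u=\{i:a_i<u\}$. By
construction,
\begin{align}
h(L)&=\sum_{i\in L}a_i&&\text{for every level set }L\;,\label{tight}\\
h(S)-h(A_u)&\geq u\,|S\setminus A_u|&&\text{whenever }A_u\subseteq S\subseteq\Rc_T\;.
\label{slope}
\end{align}
The second property says that no set is much cheaper to locate than the sum of its
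exponents.

\begin{lem}\label{dominate}
Suppose that \eqref{approxsub} holds for all subsets of $\Rc_T$, with some $\gamma\geq0$.
Then for every finite $u>0$, every integer $k\geq1$, and every $S\subseteq\Rc_T$,
$$h(S)\geq\sum_{i\in S}(a_i\wedge u)-\frac{Nu}k-(k+1)\gamma\;.$$
\end{lem}
\begin{proof}
Let $L_j=A_{ju/k}$ for $0\leq j\leq k$, so that $L_0=\emptyset$, and let
$L_{k+1}=\Rc_T$. Apply \eqref{approxsub} to $S\cap L_{j+1}$ and $L_j$, and then use
\eqref{slope}:
\begin{align*}
h(S\cap L_{j+1})-h(S\cap L_j)
&\geq h\big((S\cap L_{j+1})\cup L_j\big)-h(L_j)-\gamma\\
&\geq\frac{ju}k\,\big|S\cap(L_{j+1}\setminus L_j)\big|-\gamma\;.
\end{align*}
On $L_{j+1}\setminus L_j$ we have $ju/k\geq(a_i\wedge u)-u/k$. Summing over
$0\leq j\leq k$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work on the event of Lemma \ref{submod}, whose complement has probability at most
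$1/N$. Lemma \ref{dominate}, with $u=\alpha(Q)$ and $k=\lceil\sqrt{N/g}\,\rceil$, gives
\begin{align}\label{base}
h(S)\geq\sum_{i\in S}\bar a_i-\eta\quad\text{for all }S\subseteq\Rc_T\;,\qquad
\eta=O(\sqrt{Ng})\;.
\end{align}
Errors of this order are absorbed by enlarging the constant in $\Gamma$.

\emph{Part a.} The function $I(PQ)$ is concave in $P$ and $\Delta(P)$ is linear. For
$0\leq a\leq\alpha(Q)$ the positive part in \eqref{single} can be omitted, and the
minimax theorem gives
\begin{align}\label{dual}
C_Q(a)=\min_{\lambda\in[0,1]}\ \max_P\
\big[(1-\lambda)I(PQ)+\lambda(\Delta(P)-a)\big]\;.
\end{align}
Let $\lambda(a)$ be the largest minimizer. The function being minimized has the form
$f(\lambda)-\lambda a$, so $\lambda(a)$ is nondecreasing. Moreover
$\lambda(\alpha(Q))=1$. Write $\lambda_i=\lambda(\bar a_i)$.

Fix a profile and a set $S\subseteq\Rc_T$. We choose $U$ at random. Let $\zeta$ be uniform
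on $(0,1)$, and put
$$L=\{i\in\Rc_T:\lambda_i<\zeta\}\;,\qquad U=S\cap L\;.$$
Then $L$ is a level set on which $a_i=\bar a_i$. By \eqref{approxsub}, \eqref{base}, and
\eqref{tight},
$$h(S)-h(U)\geq h(S\cup L)-h(L)-\gamma\geq\sum_{i\in S\setminus U}\bar a_i-\eta-\gamma\;.$$
A symbol $i\in S$ lies in $U$ with probability $1-\lambda_i$. Averaging \eqref{cut} over
$\zeta$ and using \eqref{dual},
\begin{align*}
\min_{U\subseteq S}v(S,U)
&\leq\sum_{i\in S}\big[(1-\lambda_i)I(P_iQ)+\lambda_i(\Delta(P_i)-\bar a_i)\big]+\eta+\gamma\\
&\leq\sum_{i=1}^NC_Q(a_i)+\eta+\gamma\;.
\end{align*}
The last expression therefore bounds $J_T(\bP)$ for all profiles at once, and part $a$
follows from \eqref{upper}.

\emph{Parts b and c.} Let $u\leq\alpha(Q)$ and take $S=A_u$. For $U\subseteq S$,
relations \eqref{tight} and \eqref{base} give
$h(S)-h(U)\leq\sum_{i\in S\setminus U}a_i+\eta$. Hence every profile satisfies
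\begin{align}\label{Jlow}
J_T(\bP)\geq\sum_{i:\,a_i<u}\min\{I(P_iQ),\,\Delta(P_i)-a_i\}-\eta\;.
\end{align}
For part $c$, take $P_i=P$ for all $i$ and $u=\Delta(P)$. For part $b$, take
$u=\alpha(Q)$ and let $P_i$ satisfy $\min\{I(P_iQ),\Delta(P_i)-b_i\}=C_Q(b_i)$. Then each
term in \eqref{Jlow} is at least
$$C_Q(b_i)-|\bar a_i-b_i|\geq C_Q(a_i)-2|\bar a_i-b_i|\;,$$
and the symbols left out of the sum have $C_Q(a_i)=0$. In both cases the profile is
deterministic, so \eqref{lower} applies.
\end{proof}

\section{Concluding remarks}
\label{concl}

Under sparse breaks, the cost of timing uncertainty is not determined by its total
entropy. What matters is how evenly this entropy can be shared among the symbols, and the
asynchronism spectrum records the most even sharing. For predictable exponents and for
matched channels, each symbol then contributes what it would contribute to a single burst
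with the same exponent.

Our results do not determine the rate of \cite{TCW} that is defined through the expected
delay. Under that criterion exponentially unlikely misses matter; bounds for a single
burst are given in \cite{TCW2}. It would be interesting to know whether a large deviations
version of the spectrum describes that problem for several fragments.

Without sparse breaks the model contains the deletion channel \cite{Dob} and intermittent
communication \cite{KL}. The error term $\Gamma$ is then no longer $o(N)$, and we do not
obtain their capacities. When fragments are reordered so freely that $\ln\Omega$ is
comparable to $N$, finding a fragment and recognizing which one it is become separate
costs. We expect that a second exponent per symbol is needed there. Repeated symbols, and
timing that the transmitter can influence, are also outside the present model.

\section{Appendix}

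\begin{proof}[Proof of Proposition \ref{stable}]
Fix $u$ and let $\delta=\max_S|h(S)-h'(S)|$. By Lemmas \ref{submod} and \ref{dominate},
with probability tending to one,
$$h(S)\geq\sum_{i\in S}(a_i\wedge u)-\eta\quad\text{for all }S\subseteq\Rc_T\;,$$
where $\eta=o(N)$. Relations \eqref{tight} and \eqref{slope} and Lemma \ref{dominate} also
apply to $h'$, with $\gamma=0$. Letting $k\to\infty$ gives
$h'(S)\geq\sum_{i\in S}(b_i\wedge u)$.

For $0\leq s\leq u$ let $A_s=\{i:a_i<s\}$ and $B_s=\{i:b_i<s\}$. Then
\begin{align*}
\sum_{i\in A_s}(b_i\wedge u)&\leq h'(A_s)\leq h(A_s)+\delta=\sum_{i\in A_s}a_i+\delta\;,\\
\sum_{i\in B_s}(a_i\wedge u)&\leq h(B_s)+\eta\leq h'(B_s)+\delta+\eta
=\sum_{i\in B_s}b_i+\delta+\eta\;.
\end{align*}
Put $d_i=b_i\wedge u-a_i\wedge u$. This is positive on $A_s\setminus B_s$ and negative on
$B_s\setminus A_s$. Adding the two inequalities therefore gives
$$\sum_{i\in A_s\triangle B_s}|d_i|\leq2\delta+\eta\;.$$
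The index $i$ belongs to the symmetric difference for an interval of values of $s$ of
length $|d_i|$. Integrating over $s\in[0,u]$ yields $\sum_id_i^2\leq u(2\delta+\eta)$, and
\eqref{close} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[The spectrum under random interruptions]
Let $K=\lceil2pN\rceil$. With probability tending to one there are at most $K$ fragments.
Conditioning on this event does not change the capacity, and we let $\mu$ be the
conditioned law. It has $\Omega=1$ and $g=o(N)$. Let $f(S)$ be the number of fragments of
$\pi$ that $S$ meets. We show that $h(S)=f(S)\ln A+o(N)$, uniformly in $S$, with
probability tending to one.

For the lower bound, pick one element of $S$ in each fragment that $S$ meets. A timing
that agrees with $\pi$ on $S$ must insert a prescribed positive total pause between each
two successive picked elements. Before conditioning these events are independent, and each
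has probability at most $1/A$. Hence $h(S)\geq(f(S)-1)\ln A-\ln2$ for large $N$. Also
$\ln A=o(N)$, because $pN\to\infty$.

For the upper bound it suffices, by monotonicity, to consider unions of whole fragments.
We count the restrictions of timings to unions of $f$ whole fragments. There are at most
$e^g$ choices for the breaks and $2^K$ choices for the selected fragments. If $s$ breaks
separate a selected fragment from the previous one, or from the start of the codeword, the
total pause in between takes at most $2^sA$ values. So there are at most
$e^g4^KA^f\leq e^{3g}A^f$ such restrictions. The probability that, for some $f\leq K$, the
timing extends one of them with $\mu[\rho]<e^{-5g}A^{-f}$ is at most $Ke^{-2g}\to0$.
Outside this event $h(S)\leq f(S)\ln A+5g$ for all $S$.

The function $h'(S)=f(S)\ln A$ is nondecreasing and submodular. It assigns to a symbol in a
fragment of length $n$ the exponent $(\ln A)/n$. The distances between breaks are
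independent and geometric with parameter $p$. By the law of large numbers, the fraction of
symbols in fragments of length at most $x/p$ tends in probability to
$\int_0^xve^{-v}dv$. Since $p\ln A\to\alpha$, Proposition \ref{stable} shows that the
spectrum converges to the law of $\alpha/V$.
\end{proof}

\end{document}
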